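# THE SURVIVAL OF THE STRICTEST: CONVENTIONS IN LARGE RANDOM COORDINATION GAMES

Claude

*Autonomous unpublished manuscript*

Consider a two-person coordination game with $N$ strategies. Its payoffs are independent draws from a positive Lipschitz density on $[0,1]$, conditioned on each strategy being the best reply to itself. The *strictest* convention is the one whose cheapest unilateral deviation costs the most. We show that, with probability tending to one as $N$ grows, it is the only stochastically stable state of Young's adaptive play, for all sample sizes $k\ge N^2$ and memories $m\ge 3k$. For symmetric games we also study a population of at least $N^2$ agents who best reply to the current distribution of play, in the manner of Kandori, Mailath, and Rob. This process selects the $n$th strictest convention with limiting probability $\sum_{h\ge n}2^{-h}/h$. In particular, the probability that the two processes select the same convention tends to $\ln 2$.

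KEYWORDS: Stochastic stability, adaptive play, random games, minimum arborescence.

> Smooth the descent, and easy is the way;
> But to return, and view the cheerful skies,
> In this the task and mighty labour lies.
> Virgil, translated by Dryden

## 1. INTRODUCTION

A CONVENTION CAN PREVAIL because it is hard to leave, or because it is easy to enter. When there are two candidates, such as the two sides of the road, these come to the same thing. Often, however, the candidates are very numerous, as with the possible names for an object or the possible specifications of a technical standard. Which one does evolution pick then?

The standard theory comes from two papers. In Young (1993), agents best reply to samples of recent precedents. In Kandori, Mailath, and Rob (1993), a population adjusts toward best replies to its current behavior. In both, rare mistakes single out a *stochastically stable* convention, and in symmetric $2\times2$ games both single out the risk dominant one. With more strategies the answer is the root of a spanning tree of least resistance. Young showed by a $3\times 3$ example that it need not be risk dominant, and he doubted that any simple general formula exists. This leaves open what happens in *most* games. Is there a formula that is nearly always right? And how often do the two theories agree?

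We answer both questions for coordination games with many strategies, drawn at random from a positive Lipschitz payoff density on $[0,1]$, when samples and populations are large. For the uniform density, our probabilities are proportions by volume of the coordination games with payoffs in $[0,1]$.

For adaptive play, with memory at least three times the sample size, there is a formula. With probability tending to one, the selected convention is the strategy $i$ that maximizes

$$u(i,i)-\max_{j\ne i}u(j,i),$$

where $u(j,i)$ is the payoff from playing $j$ against $i$. If the players have different payoffs, one takes the smaller of their two values.

For a single population that best replies to its current distribution, with or without inertia, this formula is right with limiting probability $\ln 2\approx 0.693$. The convention that it ranks second is selected with limiting probability about $0.193$, the third with about $0.068$, and so on. Thus the two theories disagree in about three large symmetric games out of ten.

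## 2. OUTLINE OF THE ARGUMENT

The two processes agree about how hard it is to leave a convention. In Young's example, the cheapest way to make strategy 2 a best reply at convention 3 is to play strategy 1 by mistake. A large game contains many such *catalysts*, and some are nearly as effective as the payoff bounds allow. Hence the cost of leaving a convention is nearly proportional to the loss from the most tempting deviation.

The processes disagree about where society can go next. A population has only its current state to respond to. We show that it must pay, in mistakes, for each step along a chain of deviations. Every convention therefore has an entry cost. These costs are asymptotically exponential, and they are of the same order as the gaps between the highest exit costs. The constant $\ln2$ comes from the competition between the two.

Under adaptive play, two strategies can stay in the record together. Different samples mix them in different proportions and call forth many different replies, which can be mixed in turn. Society can then reach almost any convention without further mistakes, and only the cost of leaving matters.

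Earlier results for many strategies rely on special structure: pure coordination or supermodularity (Kandori and Rob (1995)), bandwagon effects (Kandori and Rob (1998)), or $\tfrac12$-dominance and its extensions (Maruta (1997), Ellison (2000), Peski (2010)). Ellison (2000) and Levine and Modica (2016) give general conditions under which exit costs determine the outcome. We use Ellison's idea of subtracting exit costs from resistances. We also show that in the population process his test identifies the selected convention with limiting probability one half. Jacobsen, Jensen, and Sloth (1999) stressed that the two approaches differ in structure, and Kim and Wong (2010) showed that suitably designed extra strategies can change the selection at will.

Work on learning in random games has mainly asked whether an equilibrium is reached (Amiet et al. (2021), Johnston et al. (2023)). Work on randomly weighted arborescences has studied their weight and geometry (Frieze and Tkocz (2019), Ray and Sen (2024), Bagchi, de la Fuente, and Krishnan (2026)). Our problem concerns the optimal root, and our edge weights are dependent. To our knowledge neither of our selection theorems was known.

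Several tools are borrowed. That sampling closes a set of strategies under best replies to mixtures is the theme of Hurkens (1995) and Young (1998). The function used in Lemma 8 is a discrete version of a Lyapunov function of Gaunersdorfer and Hofbauer (1995). The Appendix combines a shortest-path exploration in the style of Janson (1999) with a distributional recursion of the kind surveyed by Aldous and Bandyopadhyay (2005).

## 3. THE GAMES AND THE TWO PROCESSES

Let the strategies be $1,\dots,N$. Fix a distribution function $F$ on $[0,1]$ whose density $\varphi$ is positive and Lipschitz on this closed interval.

RANDOM COORDINATION GAME: Draw the payoffs $u(a,b)$ independently from $F$, and condition on $u(b,b)>u(a,b)$ for all $a\ne b$. In the *symmetric* game both players have the matrix $u$. In the *asymmetric* game they have independent matrices of this kind.

The game is symmetric unless we say otherwise. The *columns* $u(\cdot,b)$ are independent. Almost surely every distribution with rational weights has a unique best reply, and we assume this throughout.

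MARGIN: The *loss* from playing $j$ against $i$ is $\lambda_{ij}=u(i,i)-u(j,i)\in[0,1]$. The *margin* of $i$ is $\min_{j\ne i}\lambda_{ij}$. In an asymmetric game the minimum is also taken over the two players. The *$n$th strictest* convention is the one with the $n$th largest margin.

ADAPTIVE PLAY: In each period Row and Column independently sample $k$ of the last $m$ plays, every subset having positive probability. Each best replies to the opponent's choices in his sample, except that with probability $\varepsilon$ he chooses at random.

POPULATION PROCESS: There are $k$ agents, each holding a strategy. In each period every agent independently, with probability $\pi$, switches to the best reply to the current distribution of all $k$ strategies, including his own. Then every agent independently, with probability $\varepsilon$, chooses a strategy at random.

For $\pi=1$ this is a many-strategy version of the best-reply dynamic of Kandori, Mailath, and Rob. For $\pi<1$ it has inertia, as in Kandori and Rob (1995). In both processes, a random choice that could not otherwise have occurred is a *mistake*. The parameters are *admissible* if

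$$k\ge N^2,\qquad m\ge 3k,\qquad 0<\pi\le1 .$$

When $\varepsilon=0$, the recurrent classes of either process are the $N$ *conventions*, that is, the states in which only one strategy appears. For adaptive play this is Theorem 1 of Young (1993). For the population process it holds because all agents may revise at once.

Put $\nu=N\varphi(1)$, and say that $n$ mistakes have *cost* $\nu n/k$. The *resistance* $r_{ij}$ is the least cost of passing from convention $i$ to convention $j$. A *$j$-tree* is a spanning tree on the conventions with all edges directed toward $j$, and $\gamma_j$ is the least total resistance of a $j$-tree. By Theorem 4 of Young (1993), the states that keep positive stationary probability as $\varepsilon\to0$ are exactly the conventions that minimize $\gamma_j$. These are the *stochastically stable* conventions.

Call any list of $k$ strategies a *sample*. For $j\neq i$, let $c_{ij}$ be $\nu/k$ times the least number of entries other than $i$ in a sample whose best reply is $j$. The *radius* of $i$ is $\rho_i=\min_{j\ne i}c_{ij}$.

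LEMMA 1: *In both processes, $\rho_i\le r_{ij}\le c_{ij}$.*

PROOF: On a passage from $i$ to $j$, consider the first time that an available sample has a best reply other than $i$. (In the population process the only available sample is the current state.) All its entries other than $i$ arose from mistakes. This gives the first inequality.

For the second, create by mistakes a sample attaining $c_{ij}$. In the population process, let everyone then revise. In adaptive play, let Row make the mistakes consecutively, so that his last $k$ choices form the sample. Column can then play $j$ for $k$ periods. Since $m\ge3k$, Row can sample this run for the next $2k$ periods, and Column can play $j$ in the last $k$ of them. From then on both sample the latest $k$ plays, and convention $j$ is reached. ∎

Put $s_{ij}=r_{ij}-\rho_i\ge0$. Let $\sigma(i,j)$ be the least sum of $s$ along a path from $i$ to $j$, with $\sigma(i,i)=0$. Let $W_j$ be the least sum of $s$ over a $j$-tree. Then $\gamma_j=\sum_i\rho_i-\rho_j+W_j$, so *the stochastically stable conventions are those that maximize $\rho_j-W_j$.* The following fact is standard.

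LEMMA 2: *$W_j=\min_{i\ne j}(W_i+s_{ij})$. Hence $W_j\le W_i+\sigma(i,j)$.*

PROOF: In an $i$-tree, delete the edge leaving $j$ and add $i\to j$. The result is a $j$-tree, so $W_j\le W_i+s_{ij}$. Conversely, by Lemma 1 some edge leaving $j$ has $s=0$. Adding it to an optimal $j$-tree creates a cycle through $j$. Deleting the edge $i\to j$ of this cycle leaves an $i$-tree, so $W_i\le W_j-s_{ij}$. ∎

In particular, $\gamma_j<\gamma_i$ whenever

$$\rho_i+\sigma(i,j)<\rho_j. \tag{1}$$

Ellison's (2000) radius–modified coradius test, applied to the single convention $j$, is the requirement that (1) hold for every $i\ne j$.

From now on, *with high probability* (w.h.p.) means with probability tending to one over the draw of the game, as $N\to\infty$. We write $o_p(1)$ for a term that tends to zero in probability. All exceptional events and error bounds are uniform over the admissible parameters.

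## 4. THE COST OF LEAVING A CONVENTION

For $j\ne i$ define

$$X_{ij}=-N\ln\frac{F(u(j,i))}{F(u(i,i))}.$$

These variables are independent and exponential with mean $N$, and they are independent of the diagonal of $u$. Each $u(i,i)$ is distributed as the maximum of $N$ draws from $F$, so w.h.p. all of them exceed $1-(\ln N)^2/N$. On this event the Lipschitz condition gives

$$\nu\lambda_{ij}=X_{ij}\Big(1+O\big((\ln N)^2/N\big)\Big)\quad\text{whenever }\min(\nu\lambda_{ij},X_{ij})\le5\ln N. \tag{2}$$

Let $R_i=\min_{j\ne i}X_{ij}$, let $f(i)$ be the minimizer, and put $w_{ij}=X_{ij}-R_i$. Thus $f(i)$ is the most tempting deviation from $i$. The exponential law is memoryless, which has three consequences:

- The $R_i$ are independent and exponential with mean $N/(N-1)$, and they are independent of $(f,w)$.
- The $f(i)$ are independent, and each is uniform on the strategies other than $i$.
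- Given $f$, the $w_{ij}$ with $j\neq f(i)$ are independent and exponential with mean $N$.

W.h.p. $R_i\le2\ln N$ for all $i$. We use the constants

$$\zeta=N^{-1/3},\qquad \eta=1/\ln\ln N,\qquad K=\eta^{-1/2},$$

so that $K\to\infty$ and $\eta K\to0$.

LEMMA 3: *W.h.p., for all $i\ne j$:*

(i) $c_{ij}\ge\min(X_{ij},4\ln N)-\zeta$;

(ii) *if $w_{ij}\le K$, then $c_{ij}\le X_{ij}+2\eta w_{ij}+\zeta$.*

*Consequently $|\rho_i-R_i|\le\zeta$ for all $i$.*

PROOF: Suppose that $j$ is the best reply to a sample in which a fraction $x$ of the entries differ from $i$. Comparing $j$ with $i$ gives $(1-x)\lambda_{ij}\le x$. Hence $c_{ij}\ge\nu\lambda_{ij}/(1+\lambda_{ij})$, and (i) follows from (2).

For (ii), let $Q=\{a\ne i,j: w_{ia}\le K+1\}$ be the set of rivals of $j$. A binomial variable with mean at most $K+1$ exceeds $q$ with probability at most $(e(K+1)/q)^q$. For $q=2\ln N/\ln\ln N$ this is $N^{-2+o(1)}$. So w.h.p. $|Q|\le q+1$ for all $i,j$.

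Put $\delta=N^{-2/5}$. Call $l\notin Q\cup\{i,j\}$ a *catalyst* if

$$u(j,l)\ge1-\delta,\qquad u(i,l)\le\delta,\qquad u(a,l)\le\eta\ \text{ for all }a\in Q .$$

Condition on the diagonal and on column $i$. These events are then independent across $l$. For some constant $\kappa>0$, each has probability at least $(\kappa\delta)^2(\kappa\eta)^{q+1}=N^{-4/5-o(1)}$. So a catalyst fails to exist with probability at most $\exp(-N^{1/6})$, and w.h.p. every pair $(i,j)$ has one.

Take a sample with a fraction $x$ of the catalyst and a fraction $1-x$ of $i$, where

$$\zeta/2\le \nu x-X_{ij}-2\eta w_{ij}\le\zeta .$$

This is possible because $\nu/k=O(1/N)$. Note that $\nu x\delta=o(\zeta)$, and that the error in (2) is also $o(\zeta)$. We now bound $\nu$ times the payoff advantage of $j$ against this sample.

Over $i$, it is at least $\nu x(1-2\delta)-\nu\lambda_{ij}\ge\zeta/2-o(\zeta)$.

Over $a\in Q$, it is at least $\nu x(1-\eta)-w_{ij}-o(\zeta)$. This is positive because $\nu x\ge(1+2\eta)w_{ij}+\zeta/2$ and $(1-\eta)(1+2\eta)\ge1$.

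Over any other $a$, including $l$, it is at least $(1-x)\nu(\lambda_{ia}-\lambda_{ij})-\nu x\delta\ge1-o(1)$, because $X_{ia}>X_{ij}+1$.

Hence $j$ is the best reply. ∎

View $w_{ij}$ as the *weight* of the edge $i\to j$, and call this edge a *jump* if $j\ne f(i)$. Paths may repeat vertices unless they are called simple. The paths that matter below can have about $\sqrt N$ edges, so we must check that the errors in Lemma 3 do not accumulate.

LEMMA 4: *W.h.p. the following holds in both processes, uniformly in $i$ and $j$. If a path from $i$ to $j$ has weight $y\le K$ and at most $(\ln N)^2+1$ jumps, then $\sigma(i,j)\le y+o(1)$.*

PROOF: We may assume that the path is simple. By Lemmas 1 and 3, each of its edges satisfies $s_{ab}\le(1+2\eta)w_{ab}+2\zeta$.

Call $a$ *doubtful* if some jump from $a$ has weight at most $2\zeta$. If $a$ is not doubtful, Lemma 3 shows that $c_{ab}$ is minimized at $b=f(a)$, so $s_{a,f(a)}=0$.

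The orbit $\{a,f(a),f^2(a),\dots\}$ has more than $t$ elements with probability at most $\exp(-t(t-1)/2N)$. So w.h.p. every orbit has at most $\sqrt N\ln N$ elements. Given $f$, vertices are doubtful independently, each with probability at most $2\zeta$. By the binomial bound used above, w.h.p. no orbit contains more than $N^{1/5}$ doubtful vertices.

Each stretch of the path without jumps lies in an orbit, so it contributes at most $2\zeta N^{1/5}=2N^{-2/15}$. The total is therefore at most $y+2\eta K+O((\ln N)^2N^{-2/15})$. ∎

## 5. THE COST OF ENTERING A CONVENTION

Let $d(i,j)$ be the least weight of a path from $i$ to $j$ with at most $(\ln N)^2$ jumps. Let $D_j^\ell$ be the least weight of a path that has exactly $\ell$ edges and ends at $j$. The next result says that the cost of reaching $j$ hardly depends on the starting point, and that it is incurred in the last few steps. It concerns only the random graph $(f,w)$, and is proved in the Appendix.

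PROPOSITION: *There are* entry costs *$D_1,\dots,D_N$, defined from $(f,w)$ by a rule that treats all labels alike, with the following properties for fixed distinct labels as $N\to\infty$.*

(i) *Any fixed number of the $D_j$ converge jointly in distribution to independent exponential variables with mean one.*

(ii) *For each $\delta>0$, $\lim_{\ell\to\infty}\limsup_N P(D_j>D_j^\ell+\delta)=0$.*

(iii) *$d(i,j)=D_j+o_p(1)$.*

(iv) *For each $\delta>0$ there is a $T$ such that, for large $N$, with probability at least $1-\delta$ every vertex has a path to $j$ with weight at most $T$ and at most $(\ln N)^2+1$ jumps.*

List the conventions as $j_1,j_2,\dots$ in decreasing order of $R$. By the classical limit theorem for exponential extremes, the variables $R_{j_n}-\ln N$ converge jointly to the points $\xi_1>\xi_2>\cdots$ of a Poisson process with intensity $e^{-x}\,dx$. By (2), for each fixed $n$, $j_n$ is w.h.p. the $n$th strictest convention.

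Since $R$ is independent of $(f,w)$, the Proposition applies to $j_1,\dots,j_M$ as if they were fixed labels. In particular, part (iv) and Lemma 4 show that for each $n$,

$$\max_i\sigma(i,j_n)\ \text{ is bounded in probability.} \tag{3}$$

LEMMA 5: *For each $\delta>0$ and all sufficiently large $M$, the following has probability at least $1-\delta$ when $N$ is large. In both processes, (1) holds with $j=j_1$ for every $i\notin\{j_1,\dots,j_M\}$.*

PROOF: For such $i$ we have $\rho_{j_1}-\rho_i\ge R_{j_1}-R_{j_{M+1}}-2\zeta$. The right side converges in distribution to $\xi_1-\xi_{M+1}$, which tends to infinity with $M$. Now apply (3). ∎

Thus only a bounded number of conventions are in contention. The two processes differ in how they choose among them.

## 6. SELECTION BY ADAPTIVE PLAY

THEOREM 1: *Consider a random coordination game, symmetric or asymmetric. With probability tending to one as $N\to\infty$, the strictest convention is the unique stochastically stable state of adaptive play for all $k\ge N^2$ and $m\ge3k$.*

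In Young's terminology, the strictest convention is then generically stable. This can fail in small games: in his Example 3 the margins are $1,2,3$, and the second convention is selected.

We first describe how play can move without mistakes.

CHILD: Let $a\ne b$. A strategy $j\notin\{a,b\}$ is a *child* of the ordered pair $(a,b)$ if, for every $k\ge N^2$, it is the best reply to some sample that consists of $a$'s and at most $k/2$ $b$'s.

The children of $(a,b)$ depend only on columns $a$ and $b$.

LEMMA 6: *Let $v,a_0,b_0$ be distinct, with $c_{va_0}+c_{vb_0}\le\nu/2$. Let $(a_0,b_0),\dots,(a_n,b_n)$ be pairs such that $a_{t+1}$ and $b_{t+1}$ are children of $(a_t,b_t)$. If $j\ne v$ is a member or a child of one of these pairs, then $r_{vj}\le c_{va_0}+c_{vb_0}$ under adaptive play.*

PROOF: A *block* is a sequence of at most $3k/2$ consecutive choices by one player. Since $m\ge3k$, a block stays in the record for as long as it takes the other player to follow it with a block of his own.

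Start at convention $v$. Let Row play the entries other than $v$ in the two samples that attain $c_{va_0}$ and $c_{vb_0}$. There are at most $k/2$ of them. Together with his $k$ preceding choices of $v$, they form a block that contains both samples.

Column can now, without mistakes, write a block of $k$ choices of $a_0$ and $\lfloor k/2\rfloor$ choices of $b_0$. This block contains a sample for every child of $(a_0,b_0)$. So Row can write the corresponding block for $(a_1,b_1)$, and so on. The player who is not writing makes arbitrary best replies. At the appropriate stage one player chooses $j$ for $k$ periods, and convention $j$ is reached as in Lemma 1. ∎

LEMMA 7: *For each fixed $G$, a given pair $(a,b)$ has at least $G$ children w.h.p.*

PROOF: Represent each strategy $j$ by the point $(y_1,y_2)=(\lambda_{aj},\lambda_{bj})$. If a sample has $t$ $b$'s for each $a$, its best reply minimizes $y_1+ty_2$. Condition on $u(a,a)$ and $u(b,b)$, which w.h.p. exceed $1/2$. The points with $j\notin\{a,b\}$ are then independent, and their density on $[0,\frac12]^2$ lies between two positive constants.

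For $g=1,\dots,G$, put $t_g=N^{-g/(G+1)}$ and $h_g=(t_g\ln N/N)^{1/2}$, and define the triangle

$$T_g=\{y\ge0:\ y_1+t_gy_2\le h_g\}.$$

Its area is $\ln N/2N$, and its sides tend to zero. Each of the following holds w.h.p.

(a) Every $T_g$ contains a point.

(b) No point lies in two of the triangles. Indeed, for $g<g'$ their intersection has area at most $h_{g'}h_g/t_g=(t_{g'}/t_g)^{1/2}\ln N/N=o(1/N)$.

(c) The points $(0,\lambda_{ba})$ and $(\lambda_{ab},0)$, which represent $a$ and $b$, lie outside every $2T_g$.

(d) No two points of $2T_g$ have values of $y_1+t_gy_2$ within a factor $1+N^{-1/2}$ of each other. Indeed, the expected number of such pairs is $O((\ln N)^2N^{-1/2})$.

So the minimizers for $t_1,\dots,t_G$ are distinct and differ from $a$ and $b$. They remain minimizers when $t_g$ is multiplied by $1+O(1/N)$. Since $kt_g\ge N$, a sample with such a ratio exists for every $k\ge N^2$. ∎

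PROOF OF THEOREM 1: Consider first the symmetric game. Fix $i$. We search for strategies $j$ with $\sigma(i,j)=o(1)$, examining a column only after its strategy has been *found*. Initially only $i$ is found.

*First stage.* Call $v$ *fragile* if the two smallest values of $X_{vj}$, attained at $a_0$ and $b_0$ say, are both at most $1/\ln N$. Follow $f(i),f^2(i),\dots$, marking each as found, until a fragile $v\ne i$ appears. Then mark $a_0$ and $b_0$ as found. Abandon the search if any strategy is found twice in this stage.

Each new vertex is fragile with probability of order $(\ln N)^{-2}$. A repetition within $(\ln N)^3$ steps has probability $O((\ln N)^6/N)$. Hence this stage succeeds w.h.p.

*Second stage.* Keep a queue of pairs, starting with $(a_0,b_0)$. At each step remove a pair, examine its two columns, and mark all its children as found. If at least four of them are new, choose four of these at random, arrange them at random in two ordered pairs, and add both pairs to the queue. Continue until the queue is empty.

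The two columns examined at each step have not been examined before. By symmetry, given their number, the children form a uniformly random subset of the other $N-2$ strategies. Fix $\delta>0$. As long as $\delta N$ strategies remain unfound, Lemma 7 shows that each step lengthens the queue by one with conditional probability at least $1-p_N$, where $p_N\to0$. Otherwise the step shortens it by one. By the gambler's ruin formula, the queue empties during this phase with probability at most $p_N/(1-p_N)$.

So w.h.p. at least $(1-\delta)N$ strategies are found. Let $E_{ij}$ be the event that the search from $i$ finds $j\ne i$. By symmetry, and since $\delta$ is arbitrary, $P(E_{ij})\to1$.

Suppose that $E_{ij}$ occurs and that the conclusions of Lemmas 3 and 4 hold. If $j$ lies on the orbit of $i$, then $\sigma(i,j)=o(1)$ by Lemma 4. Otherwise Lemmas 3, 4, and 6 give

$$\sigma(i,j)\le\sigma(i,v)+c_{va_0}+c_{vb_0}=o(1).$$

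It remains to apply this to the leading conventions. The event $E_{ij}$ depends on column $i$ only through $f(i)$. It does not depend on column $j$, which is not examined before $j$ is found. Hence it is independent of $(R_i,R_j)$. For fixed $C$, the expected number of pairs with $R_i,R_j\ge\ln N-C$ is bounded, so w.h.p. $E_{ij}$ occurs for all such pairs.

Since $C$ is arbitrary, $\sigma(j_n,j_1)=o_p(1)$ for each fixed $n\ge2$. On the other hand, $\rho_{j_1}-\rho_{j_n}$ converges in distribution to $\xi_1-\xi_n>0$. So w.h.p. (1) holds for $i=j_n$ and $j=j_1$. By Lemma 5, w.h.p. it holds for all $i\ne j_1$. This proves the symmetric case.

For the asymmetric game, let $\lambda^p$ and $X^p$ refer to the matrix of player $p$. Put

$$\nu=2N\varphi(1),\qquad\lambda_{ij}=\min_p\lambda^p_{ij},\qquad X_{ij}=2\min_pX^p_{ij},$$

and let $c_{ij}$ be the smaller of the two players' values. The $X_{ij}$ are again independent and exponential with mean $N$, and (2) and Lemma 1 still hold. The proof of Lemma 3(i) applies to each player. For Lemma 3(ii), use the player $p$ who attains $X_{ij}$. That proof needs only lower bounds on his other losses, and $\lambda^p_{ia}\ge\lambda_{ia}$. Lemmas 4 and 5 follow unchanged.

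In the search, examine a column in both matrices at once. Define fragility, $a_0$, and $b_0$ by Column's matrix alone. Lemma 3 for that matrix shows that the two samples inducing Column to play $a_0$ and $b_0$ have cost $o(1)$. Compute the children of a pair written by one player from the other player's matrix. The rest of the argument is the same. ∎

## 7. SELECTION BY THE POPULATION PROCESS

A population cannot imitate the construction in Lemma 6. The obstacle is the following inequality, which holds in every symmetric coordination game with payoffs in $[0,1]$. Let $\Lambda_{ij}$ be the least sum of the losses $\lambda_{ab}$ along a path from $i$ to $j$.

LEMMA 8: *In the population process, $r_{ij}\ge\nu\Lambda_{ij}/(1+\Lambda_{ij})$.*

PROOF: For a state $z=(z_1,\dots,z_k)$, put

$$\Phi(z)=\min_b\sum_{\alpha=1}^k\lambda_{z_\alpha b}.$$

The minimizing $b$ is the best reply to $z$, and $\Phi$ vanishes at every convention. A mistake raises $\Phi$ by at most one. If the agents in a set $B$ switch to the best reply $b$, then $\Phi$ falls by at least $\sum_{\alpha\in B}\lambda_{z_\alpha b}$, because $\lambda_{bb}=0$.

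Consider a passage from $i$ to $j$ with $n$ mistakes. The losses $\lambda_{z_\alpha b}$, summed over all revisions, total at most $n$. At least $k-n$ agents make no mistake. Each of them moves from $i$ to $j$ by revisions alone, and so contributes at least $\Lambda_{ij}$. Hence $n\ge(k-n)\Lambda_{ij}$. ∎

It follows that a cheap transition into $b$ must pay the weight of some edge that enters $b$.

LEMMA 9: *W.h.p. the following holds in the population process, uniformly in $i\neq b$. If $s_{ib}\le K-1$, then there is an $a\ne b$ with*

$$\sigma(i,a)+w_{ab}\le s_{ib}+o(1).$$

PROOF: Since $r_{ib}\le3\ln N$, Lemma 8 and (2) give a simple path from $i$ to $b$ along which the sum of $X$ is at most $r_{ib}+\zeta\le4\ln N$. Its weight is at most $r_{ib}+\zeta-R_i\le s_{ib}+2\zeta$.

The expected number of simple paths with $h$ edges along which the sum of $X$ is at most $4\ln N$ is at most $N(4\ln N)^h/h!$. This tends to zero for $h=\lceil20\ln N\rceil$, so w.h.p. all such paths have fewer edges than that. Let $a$ be the vertex before $b$ on our path, and apply Lemma 4 to the part from $i$ to $a$. ∎

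THEOREM 2: *Consider a random symmetric coordination game. With probability tending to one as $N\to\infty$, the population process has a unique stochastically stable convention, which is the same for all $k\ge N^2$ and $0<\pi\le1$. For each $n$, the probability that it is the $n$th strictest convention tends to*

$$\sum_{h=n}^{\infty}\frac{1}{h\,2^h}.$$

PROOF: Fix $M$, and let $j$ and $j'$ be two of $j_1,\dots,j_M$. We claim that

$$W_{j'}-W_j=D_{j'}-D_j+o_p(1). \tag{4}$$

By symmetry it suffices to prove the inequality "$\le$". Fix $\delta>0$ and $\ell$. By (3) and Lemma 2, there is a $T$ such that $W_j\le\min_aW_a+T$ with probability at least $1-\delta$. We work on this event.

Suppose that $W_b\le\min_aW_a+K-1$. By Lemma 2, $W_b=W_i+s_{ib}$ for some $i\ne b$, and necessarily $s_{ib}\le K-1$. Lemmas 2 and 9 then give an $a\ne b$ with

$$W_a+w_{ab}\le W_b+o(1).$$

Apply this $\ell$ times, starting from $b=j$ and moving backward. We obtain a path with $\ell$ edges from some vertex $a^*$ to $j$. Its weight is at most $T+1$, and

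$$W_{a^*}+D_j^\ell\le W_j+o(1). \tag{5}$$

We would like to continue from $a^*$ to $j'$. Since $a^*$ is not a fixed label, part (iii) of the Proposition does not apply directly. Let

$$B=\{a:\ d(a,j')>D_{j'}+\delta\}.$$

Let $V(a)$ be the set of vertices reachable from $a$ by at most $\ell$ edges, each of weight at most $T+1$. These sets depend only on $(f,w)$ and $j'$. The size of $V(a)$ is dominated by that of the first $\ell$ generations of a branching process with offspring $1+\mathrm{Bin}(N,(T+1)/N)$. So $E|V(a)|^2$ is bounded. By part (iii) and the Cauchy–Schwarz inequality,

$$E\Big|\bigcup_{a\in B}V(a)\Big|\le\sum_aP(a\in B)^{1/2}\big(E|V(a)|^2\big)^{1/2}=o(N).$$

By symmetry, w.h.p. $j$ is not in this union. Since $j\in V(a^*)$, it follows that $a^*\notin B$. Lemmas 2 and 4, together with (5), now give

$$W_{j'}\le W_{a^*}+D_{j'}+\delta+o(1)\le W_j-D_j^\ell+D_{j'}+\delta+o(1).$$

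Letting $\ell\to\infty$ with the help of part (ii), and then $\delta\to0$, proves (4).

Among the first $M$ conventions, therefore, $\rho_j-W_j$ equals $R_j-D_j+o_p(1)$ up to a common constant. The variables $R_{j_n}-\ln N-D_{j_n}$ converge jointly to $\xi_n-Y_n$, where the $Y_n$ are exponential with mean one, independent of each other and of the $\xi_n$. These limits almost surely have no ties. By Lemma 5, the selected convention is w.h.p. unique and independent of $k$ and $\pi$. Its rank converges in distribution to the index that maximizes $\xi_n-Y_n$.

We now compute the law of this index. The pairs $(\xi_n,Y_n)$ form a Poisson process with intensity $e^{-x-y}\,dx\,dy$ on $\mathbb R\times(0,\infty)$. A point $(x,y)$ is the maximizer and has rank $n$ exactly when:

- there is no point in $\{(x',y'):x'-y'>x-y\}$, a region of measure $\tau=\frac12e^{y-x}$;
- there are exactly $n-1$ points in $\{(x',y'):x'>x,\ x'-y'<x-y\}$, a region of measure $\tau v$, where $v=e^{-2y}$.

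The two regions are disjoint, and $e^{-x-y}\,dx\,dy=d\tau\,dv$. By the Mecke formula for Poisson processes, the required probability is

$$\int_0^1\!\!\int_0^\infty e^{-\tau(1+v)}\frac{(\tau v)^{n-1}}{(n-1)!}\,d\tau\,dv=\int_0^1\frac{v^{n-1}}{(1+v)^n}\,dv=\int_0^{1/2}\frac{t^{n-1}}{1-t}\,dt=\sum_{h\ge n}\frac1{h2^h}.\qquad∎$$

Taking $n=1$ and applying Theorem 1, we obtain the comparison announced at the outset.

COROLLARY 1: *In a random symmetric coordination game with admissible parameters, the probability that adaptive play and the population process select the same convention tends to $\ln2$.*

We can also measure how often the usual shortcut around the tree calculation succeeds.

COROLLARY 2: *In the same setting, the probability that some single convention passes Ellison's radius–modified coradius test tends to one under adaptive play, and to one half under the population process.*

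PROOF: The first statement was shown in the proof of Theorem 1. For the second, only the convention with the largest radius can pass, and w.h.p. this is $j_1$. By Lemma 4 and the Proposition, $\sigma(j_n,j_1)\le D_{j_1}+o_p(1)$ for each $n\ge2$.

The function $b\mapsto\sigma(j_2,b)$ satisfies the equation of Lemma 2 at every $b\ne j_2$. So the backward argument leading to (5) applies to it, starting from $j_1$, unless that argument reaches $j_2$ within $\ell$ steps. This would require $j_1\in V(j_2)$, which has probability $O(1/N)$. Hence $\sigma(j_2,j_1)\ge D_{j_1}^\ell-o_p(1)$ for each $\ell$, and so $\sigma(j_2,j_1)=D_{j_1}+o_p(1)$.

By Lemma 5, the probability of passing therefore tends to $P(\xi_1-\xi_2>Y_1)$. This is one half, because $\xi_1-\xi_2$ is exponential with mean one. ∎

## 8. CONCLUSION

In large random coordination games, the tree problem for adaptive play has a solution that can be read from the two highest payoffs against each strategy. For the population process the solution also involves a cost of entry, which overturns the strictest convention with limiting probability $1-\ln 2$. The agents are equally myopic in the two models and make the same kind of mistakes. The difference comes from what they respond to: a sample from a record, or the current state of the population.

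Several questions remain. First, the constants are the same for every positive Lipschitz density on $[0,1]$, but we make no claim for unbounded payoffs or for games with special structure. Second, the condition $k\ge N^2$ was chosen for convenience, and we have not estimated how large $N$ must be for the limits to be accurate. Third, Lemma 8 uses the fact that all revising agents respond to the same distribution. We have not analyzed populations whose members leave themselves out of the count, or who observe only samples of current play.

## APPENDIX

Here we prove the Proposition of Section 5. We bound the cost of reaching $j$ from below by exploring backward from $j$, and from above by exploring forward from $i$. The two bounds have the same limiting law, so they must coincide.

*Parts (i) and (ii).* Fix $t$ and $\ell$. Starting from a fixed number of vertices, explore backward for $\ell$ steps along edges of weight at most $t$. The edges leaving different vertices are independent. Each edge has weight zero with probability $1/(N-1)$, and its weight has density $(1+o(1))/N$ on $(0,t]$. The expected number of vertices met is bounded, so w.h.p. none is met twice.

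The explored neighborhoods therefore converge to independent branching processes. In each of them, a vertex has a Poisson number of predecessors at weight zero, with mean one. It has further predecessors at the points of a unit-rate Poisson process on $(0,t]$. Hence the $D_j^\ell$ converge jointly to independent variables with distribution function $G_\ell$, where $G_0=1$ on $[0,\infty)$ and

$$G_{\ell+1}(t)=1-\exp\Big(-G_\ell(t)-\int_0^tG_\ell(y)\,dy\Big).$$

This recursion is monotone, and $1-e^{-t}$ is a fixed point. So $G_\ell$ decreases to a fixed point $G$ with $1-e^{-t}\le G(t)<1$. Writing $g(x)=-\ln(1-x)-x$, we have

$$g(G(t))=\int_0^tG(y)\,dy .$$

The function $g$ is strictly increasing, with $g(0)=0$ and $g'(x)=x/(1-x)$. So $G$ is continuous, $G(0)=0$, and $G$ is differentiable for $t>0$. Differentiating gives $G'=1-G$. Hence $G(t)=1-e^{-t}$.

Define $D_j=D_j^{\ell(N)}$, where $\ell(N)\le\ln\ln N$ tends to infinity slowly enough for (i) to hold. For fixed $\ell$ and large $N$ we have $D_j\ge D_j^\ell$, and

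$$E\big[\min(D_j,t)-\min(D_j^\ell,t)\big]\to\int_0^t(G_\ell-G).$$

The limit tends to zero as $\ell\to\infty$. Since $t$ is arbitrary, this proves (ii).

*Part (iii).* Fix $t$. The expected number of simple paths from $i$ to $j$ with $h$ edges and weight at most $t$ is at most $N^{h-1}\big((1+t)/(N-1)\big)^h$. The sum of these bounds over $h\le\ln\ln N$ tends to zero. So w.h.p. every path from $i$ to $j$ of weight at most $t$ has more than $\ell(N)$ edges, which implies

$$\min(d(i,j),t)\ge\min(D_j,t). \tag{6}$$

Next list the vertices $v_1=i,v_2,\dots$ in order of their distance from $i$, as follows. Having found $v_1,\dots,v_s$, reveal $f(v_s)$. If it is new, it becomes $v_{s+1}$, at no extra distance.

With probability $(s-1)/(N-1)$ it is not new. In that case all $s(N-s)$ edges leaving $\{v_1,\dots,v_s\}$ are jumps. By lack of memory, their residual weights are independent and exponential with mean $N$. So $v_{s+1}$ lies at an extra distance that is exponential with mean $N/(s(N-s))$, and it is attached by a jump to a uniformly chosen one of $v_1,\dots,v_s$.

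These steps are independent of one another. By symmetry, the position of $j$ in the list is independent of them and uniform on $\{2,\dots,N\}$.

Fix $\delta>0$. For $n\le(1-\delta)N$, the distance to $v_n$ has mean

$$\sum_{s<n}\frac{s-1}{N-1}\cdot\frac{N}{s(N-s)}\le\sum_{s<n}\frac1{N-s}\le-\ln(1-n/N),$$

and variance at most $\sum_{s<n}2N/(s(N-s)^2)=O(\ln N/N)$.

Let $a_n$ be the expected number of jumps on the path to $v_n$ so constructed. Then $a_1=0$ and

$$a_{s+1}\le\max\Big(a_s,\ 1+\frac1s\sum_{n\le s}a_n\Big).$$

By induction, $a_{s+1}\le1+\frac12+\dots+\frac1s$. So w.h.p. the path to $j$ has at most $(\ln N)^2$ jumps. By Chebyshev's inequality and the uniform position of $j$,

$$\liminf_NP(d(i,j)\le y)\ge1-e^{-y}\quad\text{for all }y>0 .$$

Together with (i), this gives $\limsup_N E[\min(d(i,j),t)-\min(D_j,t)]\le0$. By (6), the difference inside the expectation is nonnegative w.h.p., and it is bounded. Hence it tends to zero in probability. Since $t$ is arbitrary, (iii) follows.

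*Part (iv).* Write the weight of each jump as $\min(w',w'')$, where $w'$ and $w''$ are independent and exponential with mean $2N$. Then $(f,w'/2)$ has the same law as $(f,w)$.

Let $A$ be the set of vertices that have a path to $j$ with $w'$-weight at most $t$ and at most $(\ln N)^2$ jumps. Applying (i) and (iii) to $(f,w'/2)$ gives

$$P(|A|<N/2)\le e^{1-t/2}+o(1).$$

Condition on $(f,w')$ with $|A|\ge N/2$. A cycle of $f$ that has $s$ vertices and misses $A$ has at least $sN/2$ jumps into $A$. The probability that none of them has $w''\le t$ is at most $e^{-st/4}$. For $s\ge2$, the expected number of cycles with $s$ vertices is at most $N/(s(N-1))\le1$, and $f$ has no fixed points. So, except with probability at most

$$e^{1-t/2}+\sum_{s\ge2}e^{-st/4}+o(1),$$

every cycle meets $A$ or has a jump of weight at most $t$ into $A$. Every vertex reaches a cycle at weight zero and without jumps. Thus (iv) holds with $T=2t$ for sufficiently large $t$. ∎
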